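\documentclass[12pt]{amsart}

\usepackage{amsthm, amsmath, amssymb}
\swapnumbers

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Coro}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}

\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\begin{document}

\title{Measuring the depth of graph clusters with thin position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Johnson used thin position to order the vertices of a weighted graph so that the local minima of the boundary size are pinch clusters, that is, sets whose boundary must grow before it can shrink. We show that an ordering can record exactly how much the boundary must grow. Thin orderings do so at every level. For integer weights, any ordering of $N$ vertices can be made to do so up to depth $r$ in $N^{2r+O(1)}$ operations, without increasing its width. For $r=0$ the weights may be real, and we reach Johnson's conclusion in strongly polynomial time, although reaching his hypothesis is PLS-hard.
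\end{abstract}

\maketitle

\section{Introduction}

One way to find clusters in data is to record similarities as the edge weights of a graph and look for vertex sets with small boundary. Once such a set is found, one wants to know how stable it is. Suppose we add and remove vertices one at a time until the boundary is smaller than at the start. The least amount by which the boundary must grow along the way will be called the \textit{depth} of the set. A shallow set may be an accident of the data, while a deep one is separated from every better cut by a high barrier.

Johnson~\cite{johnson} brought thin position~\cite{gabai, st} to this problem. His algorithm shifts vertices within an ordering, lowering a lexicographic width, until the ordering is \textit{strongly irreducible}. His main theorem states that the initial segments at which the boundary is then locally minimal are \textit{pinch clusters}, which are the sets of positive depth. (The statement needs an assumption excluding ties; see Section~\ref{orderingsect}.) Heisterkamp and Johnson~\cite{hj} built a clustering method on this theorem, and with Bowman~\cite{bhj} extended it from orderings to trees. Huang et al.~\cite{huang} proved a version for pseudomanifolds that also describes the local maxima. The theorems of~\cite{johnson, bhj, huang} do not measure depth, and we know of no polynomial bound on the number of moves these methods make.

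Several of our tools come from the study of graph layouts and energy barriers. Bienstock and Seymour~\cite{bs} used submodularity to make a sequence of sets monotone, as did Montanari and Saberi~\cite{ms} for Ising models. Giannopoulou et al.~\cite{linked} sorted an ordering along a minimum cut to obtain linked orderings of optimal cutwidth. Tamaki~\cite{tamaki} and Nagamochi~\cite{nagamochi} found layouts of bounded width by committing to moves that do not raise the boundary. Rafiey et al.~\cite{rafiey} iterated minimal profitable moves in a scheduling problem, much as we do to construct hulls.

Our main result, Theorem~\ref{mainthm}, compares the depth of an initial segment with its \textit{apparent depth}, which is read off from the boundary sizes along the ordering. Johnson's conclusion is that the first is positive whenever the second is. We prove that in a thin ordering the two are equal. We then give an algorithm that starts from any ordering of a graph with $N$ vertices and integer weights, never increases the width, and makes the two equal for all initial segments of depth at most $r$. It uses $N^{2r+O(1)}$ operations, however large the weights and the cutwidth may be. The difficulty is that repairing one part of an ordering can spoil another, so the repairs must be scheduled with care. For $r=0$ the algorithm accepts real weights and reaches Johnson's conclusion in strongly polynomial time, with ties allowed. The theorem holds more generally for submodular functions, including the cut functions of hypergraphs and directed graphs.

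There is also a converse: if some set has depth $D$ and boundary size $c$, then every thin ordering displays a set of depth at least $D-2c$. Finally, two lower bounds explain the form of the algorithm. It does not try to make the ordering strongly irreducible, because that task is PLS-hard. Its exponent is linear in $r$, which is necessary under the Exponential Time Hypothesis.

Depth is introduced in Section~\ref{defsect}, and the moves on orderings in Section~\ref{orderingsect}. Section~\ref{clustersect} proves the main theorem. Section~\ref{effectivesect} gives conditions under which clusters must be found, and Section~\ref{lowersect} proves the lower bounds.

\section{Pinch clusters and depth}
\label{defsect}

Let $G=(V,E)$ be a graph with $N\geq 2$ vertices and non-negative edge weights. For $A\subseteq V$, let $f(A)=|\partial A|$ be the total weight of the edges with exactly one end in $A$. Then $f\geq 0$, $f(\emptyset)=f(V)=0$, and $f$ is \textit{submodular}:
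$$f(X\cap Y)+f(X\cup Y)\leq f(X)+f(Y).$$
The numbered results of Sections~\ref{defsect}--\ref{clustersect} use only these three properties. The function $A\mapsto f(V\setminus A)$ has them too, so each result has a \textit{dual}, obtained by taking complements.

We write $X+v$ and $X-v$ for adding and removing a vertex, and $[A,C]$ for the family of sets $X$ with $A\subseteq X\subseteq C$. If $B$ minimizes $f$ on $[A,C]$, then submodularity gives
\begin{equation}
\label{uncross}
f(X\cap B)\leq f(X)\ \text{ for } X\subseteq C,\qquad f(Y\cup B)\leq f(Y)\ \text{ for } Y\supseteq A.
\end{equation}

A \textit{walk} is a sequence of subsets of $V$ in which consecutive terms differ in at most one vertex. Its \textit{height} is the largest value of $f$ on it. It is \textit{growing} if it never removes a vertex and \textit{shrinking} if it never adds one.

\begin{Def}
An \textit{escape} from $A$ is a walk from $A$ to a set $B$ with $f(B)<f(A)$. Its \textit{cost} is its height minus $f(A)$. The \textit{depth} $\delta(A)$ is the least cost of an escape from $A$, or $\infty$ if there is none.

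For $\rho\geq 0$, a \textit{$\rho$-escape} is an escape of cost at most $\rho$. A set is \textit{$\rho$-convex} if it has no growing $\rho$-escape, \textit{$\rho$-concave} if it has no shrinking $\rho$-escape, and a \textit{$\rho$-cluster} if its depth exceeds $\rho$.
\end{Def}

Johnson's pinch clusters are, by definition, the sets that are both $0$-convex and $0$-concave. Depth also allows walks that mix additions and removals, but the next two lemmas show that mixing does not help. The first is the argument of~\cite{bs}.

\begin{Lem}
\label{straightlem}
Let $X_0,\dots,X_m$ be a walk all of whose terms contain $X_0$. There is a growing walk $Y_0,\dots,Y_m$ with $Y_0=X_0$, $Y_m\supseteq X_m$ and $f(Y_t)\leq f(X_t)$ for all $t$.
\end{Lem}

\begin{proof}
Consider the sequences of sets with $Y_0=X_0\subseteq Y_t$, $Y_m\supseteq X_m$, $|Y_t\setminus Y_{t-1}|\leq 1$ and $f(Y_t)\leq f(X_t)$. The given walk is one. Choose one that minimizes $\sum f(Y_t)$ and, subject to this, $\sum|Y_t|$. Suppose $Y_{t-1}\not\subseteq Y_t$, so that $t\geq 2$. We have $f(Y_{t-1}\cup Y_t)\geq f(Y_t)$, since otherwise the union could replace $Y_t$. Hence $f(Y_{t-1}\cap Y_t)\leq f(Y_{t-1})$, and replacing $Y_{t-1}$ by the intersection contradicts our choice.
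\end{proof}

\begin{Lem}
\label{splitlem}
Let $(X_t)$ be a $\rho$-escape from $A$, and let $C\supseteq A$. Then an initial part of $(X_t\cap C)$ is a $\rho$-escape from $A$, or an initial part of $(X_t\cup C)$ is a $\rho$-escape from $C$.
\end{Lem}

\begin{proof}
Put $x_t=f(X_t\cap C)-f(A)$ and $y_t=f(X_t\cup C)-f(C)$. Then $x_t+y_t\leq f(X_t)-f(A)$, which is at most $\rho$ throughout and negative at the end. Stop at the first index where $x_t$ or $y_t$ is negative. Before that index both lie between $0$ and $\rho$.
\end{proof}

\begin{Coro}
\label{mixedcoro}
A set is a $\rho$-cluster if and only if it is $\rho$-convex and $\rho$-concave. In particular, the pinch clusters are the sets of positive depth.
\end{Coro}

\begin{proof}
Given a $\rho$-escape from $A$, Lemma~\ref{splitlem} with $C=A$ yields one that uses only supersets of $A$ or only subsets of $A$. Lemma~\ref{straightlem} or its dual makes it growing or shrinking. The other direction is immediate.
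\end{proof}

A growing $\rho$-escape from $A$ to $B$ is \textit{minimal} if no growing $\rho$-escape from $A$ ends at a proper subset of $B$. A \textit{growing $\rho$-descent} from $A$ follows one minimal $\rho$-escape after another until it reaches a $\rho$-convex set. Its height is at most $f(A)+\rho$.

\begin{Lem}
\label{hulllem}
Every growing $\rho$-descent from $A$ ends at the same set $H$, the smallest $\rho$-convex set containing $A$. If $Y$ contains $A$ but not $H$, then $f(Y\cup H)<f(Y)$.
\end{Lem}

\begin{proof}
Let $(X_t)$ be a minimal $\rho$-escape from $A$ to $B$. If $C\supseteq A$ is $\rho$-convex, Lemma~\ref{splitlem} gives a growing $\rho$-escape from $A$ that ends inside $B\cap C$. By minimality $B\subseteq C$. Repeating this along the descent proves the first statement.

If $B'$ minimizes $f$ on $[A,B]$, then $(X_t\cap B')$ is a $\rho$-escape by~\eqref{uncross}, so $B'=B$. Thus $B$ is the only minimizer. If $Y$ contains $A$ but not $B$, it follows that
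$$f(Y\cup B)\leq f(Y)+f(B)-f(Y\cap B)<f(Y).$$
Repeating this along the descent proves the second statement.
\end{proof}

We call this set the \textit{hull} $H_\rho(A)$. Taking $Y=A$ shows that $f(H_\rho(A))<f(A)$ unless $H_\rho(A)=A$. Dually, \textit{shrinking $\rho$-descents} from $A$ end at the largest $\rho$-concave subset of $A$, its \textit{kernel} $K_\rho(A)$. Both operations preserve inclusions. The next lemma is a quantitative relative of~\cite[Lemma 6]{johnson}.

\begin{Lem}
\label{kernellem}
If $C$ is $\rho$-convex, then $K=K_\rho(C)$ is a $\rho$-cluster.
\end{Lem}

\begin{proof}
By the dual of Lemma~\ref{hulllem}, $K$ minimizes $f$ on $[K,C]$. Lemma~\ref{splitlem} therefore turns any growing $\rho$-escape from $K$ into one from $C$. So $K$ is $\rho$-convex as well as $\rho$-concave, and Corollary~\ref{mixedcoro} applies.
\end{proof}

\section{Orderings}
\label{orderingsect}

An \textit{ordering} $o$ lists the vertices as $v_1,\dots,v_N$. Its \textit{levels} are the sets $A_i=\{v_1,\dots,v_i\}$ for $0\leq i\leq N$, and the width of $A_i$ is $b_i=f(A_i)$. A growing walk from $\emptyset$ to $V$ determines an ordering once repeated terms are deleted. As in~\cite{johnson}, the \textit{width} $w(o)$ lists the $b_i$ in non-increasing order, widths are compared lexicographically, and an ordering of least width is \textit{thin}. If two orderings differ only strictly between two common levels, and the widest level there is narrower in the first ordering, then the first has smaller width.

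\begin{Def}
The \textit{apparent depth} of the level $A_k$ is
$$d(k)=\min_{j:\,b_j<b_k}\ \max\{b_\ell-b_k : \min(j,k)\leq\ell\leq\max(j,k)\},$$
or $\infty$ if $b_k=0$. This is the least cost of an escape that uses only levels, so $\delta(A_k)\leq d(k)$. The level is \textit{exact} if $\delta(A_k)=d(k)$. The ordering is \textit{$r$-exact} if all its levels of depth at most $r$ are exact.
\end{Def}

In an $r$-exact ordering, a level with $d(k)\leq r$ has depth $d(k)$, and a level with $d(k)>r$ is an $r$-cluster. A \textit{flat} is a maximal run of levels of equal width. A level of positive width has $d(k)>0$ just when it lies in a locally minimal flat. So the conclusion of Johnson's theorem~\cite[Theorem 4]{johnson} is precisely that the ordering is $0$-exact.

Here is his hypothesis in our notation. A locally maximal flat that begins at $A_i$ is \textit{weakly reducible} if some $v\in A_i$, placed after the preceding locally minimal flat if there is one, satisfies
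\begin{equation}
\label{reducible}
f(A_i-v)<b_i\qquad\text{and}\qquad f(A_{i+1}-v)<b_i,
\end{equation}
or if this happens for the same flat in the reversed ordering. An ordering with no weakly reducible flat is \textit{strongly irreducible}.

This hypothesis gives no quantitative control of depth. Take the path on vertices $1,\dots,6$ with successive edge weights $M,2,3,1,M$, where $M\geq 4$. The ordering $1,2,6,5,3,4$ has widths $0,M,2,M+2,3,4,0$ and is strongly irreducible. The level $\{1,2\}$ has apparent depth $M-2$ and depth $1$.

When moving a vertex can leave the boundary unchanged, the hypothesis does not even give $0$-exactness. Order the unweighted cycle on $1,\dots,10$ as $1,2,5,4,3,8,7,6,9,10$, with widths $0,2,2,4,4,2,4,4,2,2,0$. At the two maxima, only the vertices $5$ and $8$ (or $3$ and $6$, after reversal) satisfy the first inequality in~\eqref{reducible}, and they fail the second. Yet the local minimum $\{1,\dots,5\}$ is an arc, and so has depth $0$. Thus the theorem as stated in the arXiv version of~\cite{johnson} requires that such ties be excluded. We will make no assumption about ties.

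Our moves shift many vertices at once. If $A_k\subseteq B\subseteq A_j$, then to \textit{sort along $B$} is to place the vertices of $B\setminus A_k$ ahead of those of $A_j\setminus B$, keeping the order within each group. For $k<\ell\leq j$, the level that ends with $v_\ell$ becomes $A_\ell\cap B$ if $v_\ell\in B$, and $A_\ell\cup B$ otherwise. If none of these levels gets wider, then $w(o)$ does not increase, and it decreases if one of them gets narrower.

\begin{Lem}
\label{insertlem}
Let $A_k$ be a level of $o$ and $H=H_\rho(A_k)$. There is an ordering $o'$ that has $H$ as a level and keeps every level of $o$ contained in $A_k$ or containing $H$, such that $o'=o$ or $w(o')<w(o)$.
\end{Lem}

\begin{proof}
We use induction on $|H\setminus A_k|$ and may assume $H\neq A_k$. Let $A_m$ be the first level containing $H$.

Suppose first that some level strictly between $A_k$ and $A_m$ is wider than $b_k+\rho$, and let $h$ be the largest such width. Replace this part of the ordering by a growing $\rho$-descent from $A_k$ to $H$, followed by the sets $A_\ell\cup H$ for $k<\ell\leq m$. The descent has height less than $h$. For $k<\ell<m$, Lemma~\ref{hulllem} gives $f(A_\ell\cup H)<b_\ell\leq h$. So the width decreases, and we are done.

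Suppose now that $b_\ell\leq b_k+\rho$ for $k\leq\ell<m$. For $\ell\geq k$ put
$$x_\ell=f(A_\ell\cap H)-b_k,\qquad y_\ell=f(A_\ell\cup H)-f(H),$$
so that $x_\ell+y_\ell\leq b_\ell-b_k$. Since $x_k=0$ and $x_m<0$, there is a first index $j\leq m$ with $x_j<0$, and $v_j\in H$. For $k\leq\ell<j$ we have $y_\ell\leq\rho$. As $H$ is $\rho$-convex, none of these $y_\ell$ is negative. Also $y_j=y_{j-1}\geq 0$. Put $B=A_j\cap H$. For $k<\ell\leq j$ we obtain
$$f(A_\ell\cap B)=b_k+x_\ell\leq b_\ell,\qquad f(A_\ell\cup B)\leq b_\ell+x_j-x_\ell\leq b_\ell,$$
and the last inequality is strict when $\ell<j$. Thus sorting along $B$ either changes nothing or decreases the width. It alters only levels strictly between $A_k$ and $A_j$, and makes $B$ a level. Since $A_k\subsetneq B\subseteq H$, the hull of $B$ is $H$, and induction finishes the proof.
\end{proof}

The next lemma limits the damage that a move can do elsewhere. It has a mirror image for $k>j$.

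\begin{Lem}
\label{walllem}
Suppose $k<j$ and $d(k)\leq\rho<d(j)$. Then a reordering that keeps $A_0,\dots,A_j$ does not increase $d(k)$.
\end{Lem}

\begin{proof}
Follow the levels from $A_k$ in a direction that realizes $d(k)$, stopping at the first index $i$ with $b_i<b_k$. If $i>j$, then $b_j\geq b_k$, and the levels from $A_j$ to $A_i$ show that $d(j)\leq d(k)$. So $i\leq j$, and this escape survives the reordering.
\end{proof}

\section{Finding clusters and their depths}
\label{clustersect}

An \textit{operation} means an arithmetic operation, a comparison or an evaluation of $f$. The constants hidden in $O(1)$ are absolute.

\begin{Thm}
\label{mainthm}
\leavevmode
\begin{enumerate}
\item In a thin ordering, $\delta(A_k)=d(k)$ for every $k$. Moreover, for $i<j$ the least height of a walk from $A_i$ to $A_j$ is $\max\{b_i,\dots,b_j\}$.
\item Let $r\geq 0$ be an integer, and suppose that $f$ is integer valued or that $r=0$. From any ordering $o$ one can compute, in $N^{2r+O(1)}$ operations, an $r$-exact ordering $o'$ with $w(o')\leq w(o)$. Every level of $o$ that is an $r$-cluster remains a level of $o'$.
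\end{enumerate}
\end{Thm}

Part (1) has a topological meaning. Fix $h$, and form the graph of all sets with $f\leq h$, two being adjacent if they differ in one vertex. The maximal runs of levels of width at most $h$ in a thin ordering lie in distinct components of this graph, and each run contains a minimizer of $f$ on its component.

For part (2) we need to compute descents. The search below uses the commitment idea of~\cite{tamaki, nagamochi}. It also minimizes $f$ over intervals $[X,Y]$. For a graph this is a minimum cut problem, and for any submodular function it takes $N^{O(1)}$ operations~\cite{schrijver}.

\begin{Lem}
\label{searchlem}
Let $\rho\geq 0$ be an integer, and suppose that $f$ is integer valued or that $\rho=0$. A growing $\rho$-descent from a given set can be computed in $N^{2\rho+O(1)}$ operations.
\end{Lem}

\begin{proof}
It suffices to find a growing $\rho$-escape from $A$ inside a given set $U\supseteq A$, or to determine that there is none. Indeed, given an escape ending at $B$, we can try $U=B-v$ for each $v\in B\setminus A$ and repeat until the escape is minimal. A descent then takes $O(N^3)$ searches.

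Put $h=f(A)+\rho$ and consider only sets in $[A,U]$. Write $X\to Y$ if there is a growing walk of height at most $h$ from $X$ to $Y$, and let $\mu(X)=\min\{f(Y):X\to Y\}$. Call $Y$ an \textit{advance} from $X$ if $X\to Y$, $Y\neq X$ and $f(Y)\leq f(X)$. Call it \textit{tight} if $Y$ also minimizes $f$ on $[X,Y]$. By~\eqref{uncross}, an advance that is not tight becomes tight when we intersect its walk with a minimizer on $[X,Y]$. A tight advance has $\mu(Y)=\mu(X)$, because by~\eqref{uncross} we can take the union of any growing walk from $X$ with $Y$.

The following routine finds a tight advance from $X$, together with its walk, if there is one. For each $v\in U\setminus X$ with $f(X+v)\leq h$, start at $Y=X+v$. As long as $f(Y)>f(X)$, replace $Y$ by a tight advance from $Y$, found recursively. If we reach $f(Y)\leq f(X)$, we have an advance from $X$, which we make tight and return. If instead we reach a set $Y$ with no advance, then $\mu(X+v)=\mu(Y)=f(Y)>f(X)$, so no advance from $X$ begins with $v$.

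Each call makes at most $N^2$ recursive calls, at sets where $f$ is strictly larger but still at most $h$. So a call with $f(X)=f(A)$ has recursion depth at most $\rho$ and takes $N^{2\rho+O(1)}$ operations. Starting at $A$, take tight advances until $f$ drops below $f(A)$ or no advance exists. In the first case we have an escape. In the second, $\mu(A)=f(A)$ and there is none.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
(1) Let $o$ be thin and $h=\max\{b_i,\dots,b_j\}$. Suppose some walk from $A_i$ to $A_j$ has height less than $h$. Substitute it for $A_i,\dots,A_j$ in the sequence of levels, and apply Lemma~\ref{straightlem} to obtain an ordering $o'$. Say $o'$ has $n$ levels of width at least $h$. These correspond to distinct levels $A_\ell$ of $o$, with $\ell<i$ or $\ell>j$, that are at least as wide. So the first $n$ entries of $w(o')$ are at most the corresponding entries of $w(o)$. The next entry is less than $h$ in $w(o')$ and at least $h$ in $w(o)$. This contradicts thinness and proves the second statement.

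Now let $\rho=\delta(A_k)$, which we may assume finite. By Corollary~\ref{mixedcoro} and duality, we may assume that $A_k$ is not $\rho$-convex. Since $o$ is thin, Lemma~\ref{insertlem} shows that $H_\rho(A_k)$ is a level $A_j$, where $j>k$ and $b_j<b_k$. A descent joins $A_k$ to $A_j$ with height at most $b_k+\rho$. By the previous paragraph $\max\{b_k,\dots,b_j\}\leq b_k+\rho$, so $d(k)\leq\rho$.

\smallskip
(2) For $\rho=0,\dots,r$ we define a procedure $R_\rho(P,Q)$. Its arguments are two levels $P=A_p$ and $Q=A_q$ of the current ordering, with $p<q$, both of which are $\rho$-clusters. Levels strictly between them are called \textit{inner}. The procedure will have the following property.
\begin{itemize}
\item[$(*)$] It changes only inner levels, does not increase the width, and ends with every inner level of depth at most $\rho$ exact.
\end{itemize}
In particular, it does not increase the largest width of an inner level. Note that every inner level $A$ satisfies $P\subseteq K_\rho(A)$ and $H_\rho(A)\subseteq Q$. Let $R_{-1}$ do nothing, and let $R_\rho(P,Q)$ consist of these steps.
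\begin{itemize}
\item[(a)] Run $R_{\rho-1}(P,Q)$.
\item[(b)] Look for an inner level $A$ with $K_\rho(A)\neq P$ and $H_\rho(A)\neq Q$. If there is one, use the construction in Lemma~\ref{insertlem} to make $H_\rho(A)$ a level, and then its dual to make $Z=K_\rho(H_\rho(A))$ a level. Run $R_\rho(P,Z)$ and $R_\rho(Z,Q)$, and stop.
\item[(c)] Otherwise, let $t>p$ be the least index with $H_\rho(A_t)=Q$. Treat $k=t,t+1,\dots,q-1$ in turn: if $d(k)>\rho$, replace the levels from $A_k$ to $Q$ by a growing $\rho$-descent from $A_k$, and run $R_{\rho-1}(A_k,Q)$.
\item[(d)] Treat $k=t-1,t-2,\dots,p+1$ in turn: if $d(k)>\rho$, replace the levels from $A_k$ down to $P$ by a shrinking $\rho$-descent from $A_k$, and run $R_{\rho-1}(P,A_k)$.
\end{itemize}

We prove $(*)$ by induction on $\rho$ and then on $q-p$. In step (b), $Z$ is a $\rho$-cluster by Lemma~\ref{kernellem}, and
$$P\subsetneq K_\rho(A)\subseteq Z\subseteq H_\rho(A)\subsetneq Q.$$
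So only inner levels change, and both recursive calls are on shorter intervals. The apparent depth of $Z$ exceeds $\rho$. By Lemma~\ref{walllem}, the second call therefore preserves the exactness achieved by the first.

For steps (c) and (d) we maintain the following invariant: \textit{every inner level of depth less than $\rho$ is exact, and every index already treated has apparent depth at most $\rho$.} It holds after step (a), because either finite depths are integers or $\rho=0$.

Consider an index $k$ in step (c) with $d(k)>\rho$. The level $A_t$ has not changed and $A_t\subseteq A_k\subsetneq Q$. Hence $H_\rho(A_k)=Q$, the descent does end at $Q$, and $f(Q)<b_k$. Since $d(k)>\rho$, some level between $A_k$ and $Q$ is wider than $b_k+\rho$. No set in the descent is that wide, so the replacement decreases the width. The invariant gives $\delta(A_k)\geq\rho$, so the call $R_{\rho-1}(A_k,Q)$ is permitted. After this call, the levels from $A_k$ to $Q$ still have width at most $b_k+\rho$, so $d(k)\leq\rho$. To the right of $k$ the invariant holds by $(*)$ for $R_{\rho-1}$. To the left of $k$ it is preserved by Lemma~\ref{walllem}, because $d(k)>\rho$ held before the change.

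For step (d), suppose $t-1>p$. The inner level $A_{t-1}$ has not changed since step (b), and its hull is not $Q$, so its kernel is $P$. Each level treated in (d) lies between $P$ and $A_{t-1}$ and so also has kernel $P$. The dual of the preceding argument now applies.

At the end, all inner levels have apparent depth at most $\rho$. Those of depth less than $\rho$ are exact by the invariant. The others satisfy $\rho\leq\delta(A_k)\leq d(k)\leq\rho$. This proves $(*)$.

The algorithm finds the levels of $o$ that are $r$-clusters, which include $\emptyset$ and $V$, and runs $R_r$ between each consecutive pair. By $(*)$ and Lemma~\ref{walllem}, the result is $r$-exact.

It remains to count operations, and we may assume $N\geq 6$. A call of $R_\rho$, together with the calls of $R_\rho$ that descend from it through step (b), forms a binary tree with at most $N$ leaves. The intervals at the leaves have disjoint interiors. So the whole tree calls $R_{\rho-1}$ at most $2N$ times in step (a) and at most $N$ times in steps (c) and (d). Apart from these calls, it computes $N^{O(1)}$ $\rho$-descents and performs $N^{O(1)}$ other operations. By Lemma~\ref{searchlem} and its dual, the total is at most
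$$\sum_{\rho=0}^r(3N)^{r-\rho}N^{2\rho+O(1)}=N^{2r+O(1)}.$$
\end{proof}

\section{Effectiveness}
\label{effectivesect}

An exact ordering is informative only if it has local minima. The guarantee in~\cite[Lemma 9]{johnson} starts from an ordering in which the desired cluster is already a level. We give two guarantees that do not. In this section $G$ is a connected graph with positive weights, and a set is \textit{proper} if it is neither $\emptyset$ nor $V$. A set and its complement now have the same boundary and the same depth.

\begin{Thm}
\label{conversethm}
For every proper set $S$, every thin ordering has a proper level of depth at least $\delta(S)-2f(S)$.
\end{Thm}

\begin{proof}
Put $c=f(S)$, $D=\delta(S)$ and $T=V\setminus S$. We may assume $D>2c$. Let $\alpha_\ell=f(A_\ell\cap S)$, $\beta_\ell=f(A_\ell\cup S)$ and $b^*=\max_\ell b_\ell$. Sorting the whole ordering along $S$ cannot make it thinner, so some $\alpha_p$ or $\beta_p$ is at least $b^*$. Reversing the ordering and exchanging $S$ with $T$ interchanges the two sequences, so we may assume $\beta_p\geq b^*$. Submodularity then gives
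\begin{equation}
\label{peak}
\alpha_p+b^*\leq b_p+c,\qquad\text{and hence}\qquad\alpha_p\leq c.
\end{equation}
The sets $A_\ell\cap S$, read backwards, form an escape from $S$. So $\alpha_q\geq c+D$ for some $q$.

The set $X=(A_p\cap S)\cup(A_q\cap T)$ lies between $A_p$ and $A_q$. For every set $Y$,
$$0\leq f(Y\cap S)+f(Y\cap T)-f(Y)\leq 2c.$$
Applying this to $X$ and to $A_q$, and then using~\eqref{peak}, we find
$$f(X)\leq b_q+\alpha_p-\alpha_q+2c\leq b_q+\alpha_p+c-D\leq\min(b_p,b_q)-(D-2c).$$

Let $B$ minimize $f$ among the sets between $A_p$ and $A_q$. By~\eqref{uncross}, sorting this part of the ordering along $B$ makes no level wider, and by thinness it makes none narrower. So $f(B)=b_k$ for some $k$ between $p$ and $q$. Since $b_k\leq f(X)$, the index $k$ lies strictly between them. No level in this range is narrower than $A_k$, so $d(k)\geq\min(b_p,b_q)-b_k\geq D-2c$. Theorem~\ref{mainthm}(1) finishes the proof.
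\end{proof}

The algorithm needs much less than a thin ordering. Roughly speaking, it can miss all clusters only if the initial ordering is wide enough to cut through all of them at once.

\begin{Prop}
\label{findprop}
Let $S_1,\dots,S_m$ be disjoint proper sets. If every level of the initial ordering has width less than
$$\sum_{i=1}^m\Bigl(\delta(S_i)-r-\tfrac12 f(S_i)\Bigr),$$
then the ordering computed in Theorem~\ref{mainthm}(2) has a proper level that is an $r$-cluster.
\end{Prop}

\begin{proof}
Suppose not. Then the algorithm consists of the call $R_r(\emptyset,V)$, and this call reaches step (c). At that moment $K_r(A_{t-1})=\emptyset$ and $H_r(A_t)=V$.

We claim that $K=K_r(A_t)$ is also empty. We have $b_t\geq b_{t-1}$, since otherwise adding $v_t$ would be a minimal escape and $A_{t-1}$ would have hull $V$. In particular $A_t\neq V$. If $K$ is not empty, then $f(K)>0$ and $v_t\in K$, and submodularity gives $f(K-v_t)\leq f(K)$. The set $K-v_t\subseteq A_{t-1}$ has empty kernel. Removing $v_t$ and then following a descent to $\emptyset$ is thus a shrinking $r$-escape from $K$, which is impossible.

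So $A_t$ and its complement have empty kernel, as do all their subsets. Fix $S=S_i$ and put $c=f(S)$. Let $X$ and $Y$ be the two parts into which $A_t$ divides $S$, with $f(Y)\leq f(X)$, and let $g$ be the weight of the edges between them. Then $f(Y)\leq g+c/2$ and $f(X)\leq g+c$.

Let $Y'$ run backwards along a shrinking descent from $Y$ to $\emptyset$. The sets $S\setminus Y'$ form a walk from $S$ to $X$, and
$$f(S\setminus Y')\leq c+f(Y')\leq g+3c/2+r.$$
Continue with a shrinking descent from $X$ to $\emptyset$. The resulting escape shows that $\delta(S)\leq g+c/2+r$. Summing over $i$, we see that $b_t$ is at least the sum in the statement. This is a contradiction, because the algorithm never increases the width.
\end{proof}

\section{Lower bounds}
\label{lowersect}

We first show that the case $r=0$ of Theorem~\ref{mainthm}(2) is unlikely to follow from any faster implementation of Johnson's algorithm. Manthey, Morawietz, van Rhijn and Sommer~\cite[Section 3]{manthey} proved that the following problem is complete for the local search class PLS: given a graph on $2n+1$ vertices with integer weights written in binary, find a set $B$ of $n+1$ vertices such that $|\partial(B-v)|\geq|\partial B|$ for all $v\in B$.

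\begin{Prop}
\label{plsprop}
Finding a strongly irreducible ordering of a graph with positive integer weights is PLS-hard.
\end{Prop}

\begin{proof}
Take an instance of the problem above. Add $M$ to the weight of every pair of vertices, where the integer $M$ exceeds twice the sum of the absolute values of the weights. This adds $M|A|(2n+1-|A|)$ to the boundary of each set $A$. In every ordering the widths now increase strictly up to $b_n$ and decrease strictly from $b_{n+1}$ on.

Given a strongly irreducible ordering, reverse it if necessary so that $b_n\geq b_{n+1}$. Its only maximal flat begins at $A_n$, and every $v\in A_n$ satisfies the first inequality in~\eqref{reducible}. Hence $f(A_{n+1}-v)\geq b_n\geq b_{n+1}$ for all $v\in A_n$, and this also holds for $v=v_{n+1}$. The added weights contribute equally to sets of size $n$ and $n+1$, so $B=A_{n+1}$ solves the original instance.
\end{proof}

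Chen, Huang, Kanj and Xia~\cite{chkx} proved that, under the Exponential Time Hypothesis, no algorithm decides whether an $n$-vertex graph has an $r$-clique in time $\phi(r)n^{o(r)}$, for any computable $\phi$.

\begin{Prop}
\label{ethprop}
Under the Exponential Time Hypothesis, no algorithm turns a given ordering into an $r$-exact ordering of no greater width in time $\phi(r)N^{o(r)}$, for any computable $\phi$. This holds even for graphs with integer weights bounded by a fixed polynomial in $N$.
\end{Prop}

\begin{proof}
Let $\Gamma=(U,F)$ be a simple graph and $2\leq r\leq|U|$. Put $\kappa=r+1$ and $W=U\sqcup F\sqcup\{z\}$. For $X\subseteq U\sqcup F$ define
\begin{align*}
g(X)&=|X\cap U|+2\kappa\sum_{e\in X\cap F}|e\setminus X|,\\
g(X+z)&=g(X)+\kappa\bigl(r(r-1)-1-2|X\cap F|\bigr),
\end{align*}
where $|e\setminus X|$ counts the ends of $e$ outside $X$.

We claim that one can add elements to $\emptyset$, keeping $g\leq r$, until $g<0$ if and only if $\Gamma$ has an $r$-clique. Given a clique, add its vertices, then its edges, then $z$, ending with $g=-1$. Conversely, $g\geq 0$ until $z$ is added, say to $X$. Since $g(X)\leq r$, the set $X$ has at most $r$ elements of $U$ and contains both ends of each of its edges. Since $g(X+z)<\kappa$, it has at least $\binom r2$ edges. These form a clique.

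Next we realize $g$ by boundaries. Let $G_0$ be the graph on $W$ that joins each $e\in F$ to its two ends and to $z$, with weight $\kappa$. Both $g(X)$ and $|\partial_{G_0}X|$ are sums of one term for each element of $X$, minus $2\kappa$ for each edge of $G_0$ inside $X$. Therefore $g(X)=|\partial_{G_0}X|+\sum_{v\in X}c_v$ for some polynomially bounded integers $c_v$. Put $L=1+\max|c_v|$, and form $G$ by adding vertices $s,s',t,t'$. Join each $v\in W$ to $s$ and $s'$ with weight $L$, and to $t$ with weight $2L+c_v$. Give $tt'$ weight $2L|W|+r+1$. Give $ss'$ weight $M$, one more than the sum of all other weights.

Let $A=\{s,s'\}$. For $X\subseteq W$ we have $f(A\cup X)=2L|W|+g(X)$, and an $r$-escape from $A$ can cut neither $ss'$ nor $tt'$. So by Corollary~\ref{mixedcoro} and the claim, $\delta(A)\leq r$ if and only if $\Gamma$ has an $r$-clique.

Let $o$ be any ordering that begins with $s,s'$. It has one level of width $M+L|W|$, and all the others are narrower than $M$. A set that separates $s$ from $s'$ has width $M+L|W|$ plus the weight of its boundary in the connected graph $G-\{s,s'\}$. Hence an ordering $o'$ with $w(o')\leq w(o)$ has exactly one such level, and that level contains all of $G-\{s,s'\}$ or none of it. It follows that $A$ or its complement is a level of $o'$. If $o'$ is $r$-exact, the apparent depth of this level is at most $r$ exactly when $\Gamma$ has an $r$-clique.
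\end{proof}

\begin{thebibliography}{99}

\bibitem{bs}
D.~Bienstock and P.~Seymour, \emph{Monotonicity in graph searching}, J. Algorithms \textbf{12} (1991), 239--245.

\bibitem{bhj}
R.~S. Bowman, D.~R. Heisterkamp, and J.~Johnson, \emph{Thin tree position}, arXiv:1408.4074.

\bibitem{chkx}
J.~Chen, X.~Huang, I.~A. Kanj, and G.~Xia, \emph{Strong computational lower bounds via parameterized complexity}, J. Comput. System Sci. \textbf{72} (2006), 1346--1367.

\bibitem{gabai}
D.~Gabai, \emph{Foliations and the topology of $3$-manifolds. III}, J. Differential Geom. \textbf{26} (1987), 479--536.

\bibitem{linked}
A.~C. Giannopoulou, M.~Pilipczuk, J.-F. Raymond, D.~M. Thilikos, and M.~Wrochna, \emph{Cutwidth: obstructions and algorithmic aspects}, IPEC 2016, arXiv:1606.05975.

\bibitem{hj}
D.~R. Heisterkamp and J.~Johnson, \emph{Pinch ratio clustering from a topologically intrinsic lexicographic ordering}, SIAM International Conference on Data Mining, 2013, pp.~560--568.

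\bibitem{huang}
W.~Huang, D.~Medici, N.~Murphy, H.~Song, S.~A. Taylor, and M.~Zhang, \emph{Combinatorial minimal surfaces in pseudomanifolds}, arXiv:1802.05824.

\bibitem{johnson}
J.~Johnson, \emph{Topological graph clustering with thin position}, Geom. Dedicata \textbf{169} (2014), 165--173. Statements and numbering are cited from arXiv:1206.0771.

\bibitem{manthey}
B.~Manthey, N.~Morawietz, J.~van Rhijn, and F.~Sommer, \emph{Complexity of local search for Euclidean clustering problems}, ISAAC 2024, arXiv:2312.14916.

\bibitem{ms}
A.~Montanari and A.~Saberi, \emph{Convergence to equilibrium in local interaction games and Ising models}, arXiv:0812.0198.

\bibitem{nagamochi}
H.~Nagamochi, \emph{Linear layouts in submodular systems}, Technical Report 2012-004, Department of Applied Mathematics and Physics, Kyoto University, 2012.

\bibitem{rafiey}
A.~Rafiey, J.~Kinne, J.~Ma\v{n}uch, and A.~Rafiey, \emph{Ordering with precedence constraints and budget minimization}, arXiv:1507.04885.

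\bibitem{st}
M.~Scharlemann and A.~Thompson, \emph{Thin position for $3$-manifolds}, Geometric topology (Haifa, 1992), Contemp. Math., vol. 164, Amer. Math. Soc., 1994, pp.~231--238.

\bibitem{schrijver}
A.~Schrijver, \emph{A combinatorial algorithm minimizing submodular functions in strongly polynomial time}, J. Combin. Theory Ser. B \textbf{80} (2000), 346--355.

\bibitem{tamaki}
H.~Tamaki, \emph{A polynomial time algorithm for bounded directed pathwidth}, WG 2011, Lecture Notes in Comput. Sci., vol. 6986, Springer, 2011, pp.~331--342.

\end{thebibliography}

\end{document}
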